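# Estimating willingness to pay and willingness to accept under a one-sided bound on income effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

The exact consumer surplus solves a differential equation driven by the demand function, and existing estimation theory requires this function to be smooth. This paper assumes only that demand is continuous, bounded, bounded away from zero, and has an income effect bounded from below, as for a normal good. Price may be endogenous. The first stage is then unknown, regular in a sense made precise below, and mildly ill-posed of degree $a$. What can be learned depends on the direction in which the equation is solved. The willingness to pay for a price cut has minimax rate $n^{-1/(3+2a)}$, the same as for Lipschitz demands, although neither demand nor the Marshallian surplus has a uniformly consistent estimator. The willingness to accept a price rise has no uniformly consistent estimator at a given income, even for smooth normal demands satisfying the Slutsky inequality. Its minimax rate in $L_q$ over incomes is $n^{-1/(q(3+2a))}$. Under the Slutsky inequality without the bound on income effects, neither measure can be estimated uniformly, even in $L_1$.

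**Keywords:** Nonparametric instrumental regression, exact consumer surplus, normal good, minimax rate

**JEL classifications:** Primary C14; secondary C26, D11

## 1 Introduction

This paper is concerned with how much regularity of demand is needed to estimate exact consumer surplus. Let $g(p,y)$ be the demand for a good at price $p$ and income $y$. Following Hausman (1981), the surplus relative to a reference price $p^1$ solves

$$S_y'(p)=-g(p,y-S_y(p)),\qquad S_y(p^1)=0. \tag{1.1}$$

For $p<p^1$, $S_y(p)$ is the most the consumer would pay for the price cut. For $p>p^1$, $-S_y(p)$ is the least she would accept in return for the price rise.

Hausman and Newey (1995) and Vanhems (2006) insert a regression estimator of $g$ into (1.1). Vanhems (2010) allows price to be endogenous, uses the instrumental estimator of Hall and Horowitz (2005), and concludes that solving the equation improves the rate of convergence. Chen and Christensen (2018) develop inference in the endogenous case. These analyses linearize (1.1). They need a differentiable demand and a uniformly consistent estimate of its income derivative, and they treat price cuts and price rises alike.

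Consumer theory provides no Lipschitz constant for demand. The sign of the income effect is often easier to defend. We therefore ask whether the differential equation still regularizes the problem when only one half of the Lipschitz condition is kept.

We take demand to be continuous and between two positive constants, with an income effect bounded from below. No modulus of continuity is imposed in either argument. The first stage is unknown, has degree of ill-posedness $a$, and satisfies the conditions of Section 4.1. The case $a=0$ of an exogenous price is included. There are three findings.

First, an Euler scheme estimates the willingness to pay at the rate $n^{-1/(3+2a)}$. This rate cannot be improved even if demand is known to be normal, Lipschitz and rational. Over our class, the Marshallian surplus has no uniformly consistent estimator, and in the endogenous case neither has demand. So solving (1.1) creates a rate where none was available.

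Second, the willingness to accept has no uniformly consistent estimator at a given income, even for smooth, normal, rational demands. It can be estimated on average over incomes, and we find the minimax rate in each $L_q$.

Third, the Slutsky inequality cannot replace the bound on income effects. Under that inequality alone, neither measure can be estimated uniformly in $L_1$.

The closest rate result is that of Chen and Gao (2026) on integrals over submanifolds. Their instrumental variable lower bound, taken with smoothness one and codimension one, has our exponent. Our lower bound for the willingness to pay likewise perturbs demand in a thin tube around a curve. Their upper bounds concern Hölder regression functions. Koltchinskii, Sakhanenko, and Cai (2007) estimate integral curves of smooth vector fields. Shape restrictions have been used to estimate demand by Blundell, Horowitz, and Parey (2012), Grasmair, Scherzer, and Vanhems (2013), and Chetverikov and Wilhelm (2017). Blundell, Browning, and Crawford (2003) use normality to bound indifference curves.

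Several ideas behind the paper are classical. A one-sided Lipschitz condition gives uniqueness for a differential equation in one direction (Filippov (1988)). Monotonicity can replace a Lipschitz condition in regression (Brunk (1970)). Willingness to pay and to accept can be far apart (Hanemann (1991)). To our knowledge, the upper bound without smoothness and the statistical asymmetry between the two measures are new.

Section 2 describes the model and Section 3 the estimators. Section 4 states the assumptions and results, and Section 5 concludes. Proofs are in the Appendix.

## 2 Model specification

### 2.1 The demand equation

We observe $n$ independent copies of $(Q,P,Y,W)$, which are quantity, price, income and an instrument. As in Vanhems (2010), $(P,Y,W)$ takes values in $[0,1]^3$ and

$$E\big(Q-g(P,Y)\mid Y,W\big)=0. \tag{2.1}$$

Prices and incomes may be measured from any origin.

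Fix $0<g_-<g_+$ and $L\ge0$. Let $\mathcal G_L$ be the set of continuous functions $g:[0,1]^2\to[g_-,g_+]$ such that

$$g(p,y')-g(p,y)\ge-L(y'-y)\qquad\text{whenever }y<y'. \tag{2.2}$$

Thus $\mathcal G_0$ is the class of normal demands, and $\mathcal G_L$ also contains those that are $L$-Lipschitz in income.

Let $\mathcal R$ be the set of infinitely differentiable $g:[0,1]^2\to[g_-,g_+]$ that satisfy the Slutsky inequality $\partial_pg+g\,\partial_yg\le0$. We call these demands *rational*. No bound is placed on their derivatives.

### 2.2 The surplus equation

Fix $0<p^0<p^1<1$ and put $d=p^1-p^0$. To keep compensated incomes inside the support, assume $4g_+d<1$ and set

$$\mathcal Y=[3g_+d,\,1],\qquad \mathcal Z=[3g_+d,\,1-g_+d].$$

Let $g\in\mathcal G_L$ and $y\in\mathcal Y$. Peano's theorem gives a solution of (1.1) to the left of $p^1$. By (2.2), the gap between two compensated income paths grows at most at exponential rate $L$ as the price falls. The solution is therefore unique, and

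$$\Phi(y)=y-S_y(p^0)$$

is continuous and nondecreasing. We call $S_y(p^0)$ the *willingness to pay*.

For a consumer with income $z\in\mathcal Z$ at price $p^0$, the *willingness to accept* a rise to $p^1$ is

$$V(z)=\max\{y\in\mathcal Y:\Phi(y)\le z\}-z.$$

This is the surplus equation started at $(p^0,z)$ and solved towards higher prices. The same definitions apply to $g\in\mathcal R$.

### 2.3 Link with well-posedness

For smooth $g$, the derivative of $S_y(p)$ in a direction $u$ is

$$\int_p^{p^1}u(t,y-S_y(t))\exp\Big(-\int_p^t\partial_yg(v,y-S_y(v))\,dv\Big)dt .$$

For a normal good the exponential weight is at most one when $p<p^1$. It can be arbitrarily large when $p>p^1$. This suggests the asymmetry but does not prove it, because the remainder of the linearization has no uniform bound over $\mathcal G_L$. Our upper bound uses a comparison argument instead.

## 3 Estimation

### 3.1 Estimation of demand

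Put $N=\lceil d\,n^{1/(3+2a)}\rceil$, $h=d/N$ and $p_j=p^1-jh$. Let $K\ge0$ be infinitely differentiable and supported on $[0,2]$, with

$$\sum_{j\in\mathbb Z}K(x-j)=1 .$$

An example is the convolution of $1_{[0,1]}$ with a smooth density supported on $[0,1]$. Define

$$k_j(x)=h^{-1}K\big((p_j-x)/h\big),\qquad 0\le j<N .$$

Partition the incomes $[0,1]$ into intervals, called *cells*, of a common length between $g_-h/4$ and $g_-h/3$. Demand is estimated separately in each cell $A$.

**Endogenous price.** Let $(b_i)$ be an orthonormal basis of $L_2[0,1]$ and write $b=(b_1,\dots,b_J)'$, with $J=\lceil h^{-1-1/(8a+4)}\rceil$. Split the observations in $A$ into six groups of equal size, discarding any remainder. Denote the group averages by $\mathbb E_0,\dots,\mathbb E_5$. Set $\widetilde M=\mathbb E_0[b(W)b(P)']$ and $\beta_0=0$, and iterate

$$\beta_l=\beta_{l-1}+\widetilde M^{-1}\,\mathbb E_l\big[b(W)\{Q-b(P)'\beta_{l-1}\}\big],\qquad l=1,\dots,5. \tag{3.1}$$

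The estimate at $p_j$ is

$$\widehat g_j(A)=\int k_j(x)\,b(x)'\beta_5\,dx .$$

This is a smoothed version of the series estimator of Horowitz (2011), with the matrix inversion corrected on fresh observations. Corrections of this kind appear in Robins, Li, Tchetgen, and van der Vaart (2008) and Agarwal, Bullins, and Hazan (2017).

**Exogenous price.** If $W=P$, take

$$\widehat g_j(A)=\sum_{Y_i\in A}k_j(P_i)Q_i\Big/\sum_{Y_i\in A}k_j(P_i).$$

In either case, an undefined estimate is set to $g_-$. Let $Z_j(A)$ be $\widehat g_j(A)$ truncated to $[g_-/2,\,2g_+]$.

### 3.2 Estimation of the two surplus measures

Let $A_j$ be the cell containing $y-\widehat S_y(p_j)$. Define

$$\widehat S_y(p^1)=0,\qquad \widehat S_y(p_{j+1})=\widehat S_y(p_j)+h\,Z_j(A_j), \tag{3.2}$$

and interpolate linearly. Each step lowers compensated income by more than the length of a cell, so no cell is used twice.

We estimate $V$ by inverting $\widehat\Phi(y)=y-\widehat S_y(p^0)$ through rearrangement, as in Chernozhukov, Fernández-Val, and Galichon (2010):

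$$\widehat V(z)=3g_+d+\mathrm{Leb}\{y\in\mathcal Y:\widehat\Phi(y)\le z\}-z. \tag{3.3}$$

The estimators use $a$, $g_-$ and $g_+$. They use neither $L$ nor the law of $(P,Y,W)$.

## 4 Asymptotic behavior of the estimated surplus

### 4.1 Assumptions

Write $\|\cdot\|$ for the $L_2[0,1]$, Euclidean or operator norm, and $\Pi_J$ for the projection on $b_1,\dots,b_J$. For an interval $A$, write $E_A=E(\cdot\mid Y\in A)$ and $M_A=E_A[b(W)b(P)']$. The constants below do not depend on $A$, $J$, $h$ or $j$.

- **[A1]** Equation (2.1) holds, and $E(Q^2\mid Y,W)\le g_+^2+\sigma^2$ for a fixed $\sigma>0$.

- **[A2]** The density of $Y$ is bounded and bounded away from zero. Given $Y=y$, the pair $(P,W)$ has a density $f(p,w\mid y)\le C$.

- **[A3]** $\sup_x\|b(x)\|^2\le CJ$ and $\|M_A^{-1}\|\le CJ^a$. For every bounded measurable $u$,
$$\|M_A^{-1}E_A[b(W)u(P,Y)]\|\le C\sup|u| .$$

- **[A4]** For each $A$ and $k_j$ there is $\psi\in L_2[0,1]$ with the following properties, where $\psi^y(x)=\int f(x,w\mid y)\psi(w)\,dw$:
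  1. $E_A[\psi^Y]=k_j$;
  2. $\|\psi\|\le Ch^{-a-1/2}$, and $\|\psi-\Pi_J\psi\|\le C_t\,h^{-a-1/2}(Jh)^{-t}$ for every $t>0$;
  3. $\int|\psi^y-k_j|\le C\,\mathrm{Leb}(A)$ for $y\in A$.

The exogenous alternative to [A2]–[A4] is the following.

- **[A2′]** $W=P$ and $a=0$. The density of $(P,Y)$ is bounded, bounded away from zero, and Lipschitz in $p$ uniformly in $y$.

The last condition is used only for lower bounds. It says that the first stage really does smooth by $a$ derivatives.

- **[A5]** There is a smooth, compactly supported $\varphi$, equal to $1$ on $[-1,1]$, such that for all $y$, all $x\in[p^0,p^1]$ and all small $h$,
$$E\Big[\big\{E\big(\varphi((P-x)/h)\mid W,Y\big)\big\}^2\,\Big|\,Y=y\Big]\le Ch^{2a+1}.$$

**Remark 4.1.**

- Conditions [A2]–[A5] involve only the law of $(P,Y,W)$ and place no restriction on demand. Condition [A3] bounds the usual sieve measure of ill-posedness and requires stability of the sieve solution. Condition [A4] says that a smooth bump in price can be reproduced by a smooth weight on the instrument, and that the first stage varies regularly with income.

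- All of [A2]–[A5] hold, for any $a>1$, in the following design with the trigonometric basis. Let $Y$ be uniform and
$$f(p,w\mid y)=1+2\vartheta(y)\sum_{i\ge1}i^{-a}\cos(2\pi i(p-w)),$$
where $\vartheta$ is Lipschitz, bounded away from zero, and at most $(2\sum i^{-a})^{-1}$. Put $\vartheta_A=E_A\vartheta(Y)$. Then $M_A$ is diagonal, with entries $1$ and $\vartheta_Ai^{-a}$, which gives [A3]. For [A4], divide the Fourier coefficients of $k_j$ by these entries. The coefficients of $k_j$ are $O((1+hi)^{-t})$ for every $t$, and $\psi^y=1+(\vartheta(y)/\vartheta_A)(k_j-1)$. For [A5], choose $\varphi$ with vanishing moments of orders $0,\dots,\lceil a\rceil$ and apply Parseval's identity.

- Under [A2′], condition [A5] holds automatically.

### 4.2 Theoretical properties

Put $r_n=n^{-1/(3+2a)}$. Theorems 4.1 and 4.2 assume [A1] together with either [A2]–[A4] or [A2′], and $n$ large enough.

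In all lower bounds, the law of $(P,Y,W)$ is fixed and may be known to the estimator. The infimum is over all estimators. The supremum is over the stated demands and over the conditional laws of $Q$ satisfying [A1].

**THEOREM 4.1 (willingness to pay).**

- *Upper bound.*
$$\sup_{g\in\mathcal G_L}\ \sup_{y\in\mathcal Y}\ E\sup_{p\in[p^0,p^1]}|\widehat S_y(p)-S_y(p)|^2\le Cr_n^2 .$$

- *Lower bound. Assume also [A5]. For every $\Lambda>0$ and every $y$ interior to $\mathcal Y$, there is $c>0$ such that*
$$\inf_{\widetilde S}\ \sup_{g\in\mathcal R\cap\mathcal G_0,\ |\nabla g|\le\Lambda}E|\widetilde S-S_y(p^0)|\ge c\,r_n .$$

**THEOREM 4.2 (willingness to accept).**

- *Upper bound. For $g\in\mathcal G_L$ and $z\in\mathcal Z$,*
$$E|\widehat V(z)-V(z)|\le\int_{\mathcal Y}\min\Big\{1,\frac{Cr_n^2}{(\Phi(y)-z)^2}\Big\}dy. \tag{4.1}$$
*Consequently, for $1\le q<\infty$,*
$$\sup_{g\in\mathcal G_L}E\|\widehat V-V\|_{L_q(\mathcal Z)}\le Cr_n^{1/q}.$$
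*If $g$ is also $\Lambda$-Lipschitz in income, then $E|\widehat V(z)-V(z)|\le Ce^{\Lambda d}r_n$, with $C$ free of $\Lambda$.*

- *Lower bound. Assume also [A5]. For every $z$ interior to $\mathcal Z$ and every $1\le q<\infty$, there is $c>0$ such that*
$$\inf_{\widetilde V}\sup_{g\in\mathcal R\cap\mathcal G_0}E|\widetilde V(z)-V(z)|\ge c,\qquad \inf_{\widetilde V}\sup_{g\in\mathcal R\cap\mathcal G_0}E\|\widetilde V-V\|_{L_q(\mathcal Z)}\ge c\,r_n^{1/q}.$$

**THEOREM 4.3 (what cannot be estimated).** *Assume [A2] or [A2′]. Each of the following minimax risks is bounded below by a positive constant that does not depend on $n$:*

1. *over $\mathcal R$, the $L_1(\mathcal Y)$ risk for $y\mapsto S_y(p^0)$, and the $L_1(\mathcal Z)$ risk for $V$;*
2. *over $\mathcal G_0$, the mean absolute error for the Marshallian surplus $\int_{p^0}^{p^1}g(p,y)\,dp$ at a given $y\in(0,1)$;*
3. *over $\mathcal G_0$ and under [A2], the $L_1([0,1]^2)$ risk for $g$.*

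Three comments follow.

- The two parts of Theorem 4.1 show that an upper bound on income effects, Lipschitz continuity in price and the Slutsky inequality, taken together, do not improve the rate for the willingness to pay.

- Vanhems (2010) obtains her rate under a condition, her (4.3), that replaces the compensated path by a segment at fixed income. By part 2 of Theorem 4.3, no such step is available in our class. The movement of compensated income is what averages over incomes and makes the exact surplus estimable.

- The difficulty with $V$ concerns the worst case. By (4.1), the same estimator recovers the rate $r_n$ at any demand that happens to be Lipschitz in income, and it does not need to know the constant.

## 5 Concluding remarks

For bounded positive demands and a regular first stage, the two halves of the Lipschitz condition in income play different statistical roles. The lower bound on the income effect is enough to estimate willingness to pay at the Lipschitz rate. It does not give uniform consistency for willingness to accept at a given income, even with the Slutsky inequality added.

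Our estimator needs the degree of ill-posedness and known positive bounds on demand. We have not treated a data-driven choice of $h$, confidence intervals, severely ill-posed first stages, or demands that may vanish.

## A Proofs

Constants $c,C$ may change from line to line. In the upper bounds they depend only on $p^0,p^1,g_\pm,L,\sigma,K,a$ and the constants in the assumptions. Note that $h\asymp r_n$ and $nh\asymp h^{-2-2a}$.

### A.1 The demand estimator in one cell

**Lemma A.1.** *Fix a cell $A$ and an index $j$. Suppose the cell contains $m\ge cnh$ independent observations from the law given $Y\in A$. Write $k=k_j$ and $Z=Z_j(A)$. There is a number $\gamma$ such that*

$$\int k(x)\inf_{y'\in A}g(x,y')\,dx\ \le\ \gamma\ \le\ \int k(x)\sup_{y'\in A}g(x,y')\,dx, \tag{A.1}$$

$$|EZ-\gamma|\le Ch,\qquad E(Z-\gamma)^2\le Ch. \tag{A.2}$$

*Proof.* Let $[x]$ denote the truncation of $x$ to $[g_-/2,2g_+]$. For any $\gamma\in[g_-,g_+]$,

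$$|[x]-\gamma|\le|x-\gamma|,\qquad |[x]-x|\le (x-\gamma)^2/(2g_-). \tag{A.3}$$

**Endogenous price.** Take $\gamma=E_A\int k(x)g(x,Y)\,dx$, which satisfies (A.1). Write

$$M=M_A,\qquad \kappa=\int kb,\qquad \beta^*=M^{-1}E_A[b(W)Q].$$

Then $\|\kappa\|\le Ch^{-1/2}$. By (2.1) and [A3], $\|\beta^*\|\le C$.

*Step 1: the population solution.* Put $v'=\kappa'M^{-1}$ and $\psi_J=v'b$. Let $\psi$ be as in [A4], and let $v_0$ be the coefficient vector of $\Pi_J\psi$. Property 1 of [A4] gives $E_A[\psi(W)b(P)']=\kappa'$. Hence

$$(v-v_0)'M=E_A[(\psi-\Pi_J\psi)(W)\,b(P)'].$$

By [A2] and Bessel's inequality, the right side has norm at most $C\|\psi-\Pi_J\psi\|$. Since $Jh\ge h^{-1/(8a+4)}$, taking $t$ large in [A4] gives

$$\|\psi_J-\psi\|\le CJ^a\|\psi-\Pi_J\psi\|\le Ch .$$

In particular $\|v\|\le Ch^{-a-1/2}$. By (2.1) and property 3 of [A4],

$$\kappa'\beta^*=E_A[\psi_J(W)g(P,Y)]=E_A\int\psi^Y(x)g(x,Y)\,dx+O(h)=\gamma+O(h). \tag{A.4}$$

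*Step 2: the pilot matrix.* We use the matrix Bernstein inequality (Tropp (2012), Theorem 1.6). Let $X_i$ be independent centered $J\times J$ matrices with $\|X_i\|\le R$, and suppose that $\|\sum EX_iX_i'\|$ and $\|\sum EX_i'X_i\|$ are at most $s^2$. Then

$$\Pr\Big(\Big\|\sum X_i\Big\|\ge x\Big)\le2J\exp\Big(-\frac{x^2/2}{s^2+Rx/3}\Big).$$

For $\widetilde M-M$, conditions [A2] and [A3] allow $R$ and $s^2$ to be at most $CJ/m$. Take $x=c_1h^{1/3}J^{-a}$, with $c_1$ so small that $x\|M^{-1}\|\le h^{1/3}/2$. Since $J^{2a+1}\asymp h^{-2a-5/4}$, we have $mx^2/J\ge ch^{-1/12}$. So, outside an event of probability at most $Ch$,

$$\|\widetilde M^{-1}\|\le CJ^a,\qquad \|\widetilde M^{-1}\|\,\|\widetilde M-M\|\le h^{1/3}. \tag{A.5}$$

Because $Z$ is bounded, the exceptional event contributes $O(h)$ to both quantities in (A.2). From now on we condition on a pilot group satisfying (A.5).

*Step 3: the iteration.* Put

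$$\Gamma=\widetilde M^{-1}(\widetilde M-M),\qquad \xi_l=(\mathbb E_l-E_A)\big[b(W)\{Q-b(P)'\beta_{l-1}\}\big],$$

where $\beta_{l-1}$ is held fixed in $E_A$. Then (3.1) reads

$$\beta_l-\beta^*=\Gamma(\beta_{l-1}-\beta^*)+\widetilde M^{-1}\xi_l .$$

The $\xi_l$ are martingale differences. By [A1] and [A2], for every vector $u$ determined by the pilot group,

$$E[(u'\xi_l)^2\mid\beta_{l-1}]\le C\|u\|^2(1+\|\beta_{l-1}\|^2)/m. \tag{A.6}$$

We have $\|\Gamma\|\le h^{1/3}$ and $J^{2a+1}/m\le Ch^{3/4}$. Induction on $l$ therefore gives $E\|\beta_l\|^2\le C$ for $l\le5$.

Let $\Omega=(\widetilde M-M)\widetilde M^{-1}$, so that $\|\Omega\|\le h^{1/3}$. Then $\Gamma^i\widetilde M^{-1}=\widetilde M^{-1}\Omega^i$ and $\kappa'\widetilde M^{-1}=v'(I-\Omega)$. Unrolling the recursion gives

$$\kappa'(\beta_5-\beta^*)=-\kappa'\Gamma^5\beta^*+\sum_{l=1}^5v'(I-\Omega)\Omega^{5-l}\xi_l .$$

The first term is $O(h^{-1/2+5/3})=O(h)$. The sum has mean zero, and by (A.6) its variance is at most $Ch^{-2a-1}/m\le Ch$. Together with (A.4) and (A.3), this proves (A.2).

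**Exogenous price.** Take

$$\gamma=\int k(x)\,E_A[g(x,Y)\mid P=x]\,dx,$$

which satisfies (A.1). Put $D_0=E_Ak(P)\ge c$ and $\gamma_0=E_A[k(P)Q]/D_0\in[g_-,g_+]$. On the support of $k$, the density of $P$ given $Y\in A$ equals $D_0(1+O(h))$. Hence $|\gamma_0-\gamma|\le Ch$.

Let $D$ and $X$ be the cell averages of $k(P)$ and $k(P)(Q-\gamma_0)$. Then $EX=0$ and

$$EX^2+E(D-D_0)^2\le C/(mh)\le Ch .$$

When $|D-D_0|\le D_0/2$, we have $Z=[\gamma_0+X/D]$ and use (A.3). Otherwise we use the boundedness of $Z$. In both cases,

$$|Z-\gamma_0-X/D_0|+(Z-\gamma_0)^2\le C\{X^2+(D-D_0)^2\}.$$

Taking expectations proves (A.2). □

### A.2 Proof of the upper bound in Theorem 4.1

Fix $g\in\mathcal G_L$ and $y\in\mathcal Y$. Write $S=S_y$, which is defined on $[p^0-h,p^1]$, and $\widehat S_j=\widehat S_y(p_j)$.

**The noise is a martingale.** By Chernoff's bound, all cells contain at least $cnh$ observations, except on an event of probability at most $Ch^{-1}e^{-cnh}\le Ch^2$. The error is bounded on that event, so we may disregard it.

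Condition on the cell to which each observation belongs. Different cells are then independent, and each contains an independent sample from its conditional law. Let $\mathcal F_j$ be generated by this conditioning and by the observations in $A_0,\dots,A_{j-1}$.

The cell $A_j$ is $\mathcal F_j$-measurable and has not been used before. Lemma A.1 therefore applies conditionally on $\mathcal F_j$, and gives

$$Z_j(A_j)=\gamma_j+\rho_j+\zeta_j,\qquad |\rho_j|\le Ch,\qquad E(\zeta_j\mid\mathcal F_j)=0,\qquad E(\zeta_j^2\mid\mathcal F_j)\le Ch .$$

Here $\gamma_j$ satisfies (A.1) with $k=k_j$ and $A=A_j$. Put $H=\max_{j\le N}|h\sum_{i<j}\zeta_i|$. Doob's inequality gives

$$EH^2\le CNh^3\le Ch^2. \tag{A.7}$$

**A discretization of the true path.** Define

$$s_j=\int k_j(x)\,g(x,y-S(x))\,dx,\qquad \bar S_j=h\sum_{i<j}s_i .$$

The function $h\sum_{i<j}k_i$ takes values in $[0,1]$. It agrees with $1_{[p_j,p^1]}$ outside two intervals of length $h$. Since $S(p_j)=\int_{p_j}^{p^1}g(x,y-S(x))\,dx$, it follows that

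$$|\bar S_j-S(p_j)|\le2g_+h. \tag{A.8}$$

No regularity in price is used here.

**Comparison.** Let $\Delta_j=\widehat S_j-\bar S_j$. Then $\Delta_0=0$, $|\Delta_{j+1}-\Delta_j|\le2g_+h$, and

$$\Delta_{j+1}=\Delta_j+h(\gamma_j-s_j)+h\rho_j+h\zeta_j .$$

For $x$ in the support of $k_j$ and $y'\in A_j$, (A.8) gives

$$|(y-S(x))-y'-\Delta_j|\le5g_+h .$$

Suppose $\Delta_j>5g_+h$. Then $0<(y-S(x))-y'\le2\Delta_j$, so (2.2) gives

$$g(x,y')\le g(x,y-S(x))+2L\Delta_j .$$

By (A.1), $\gamma_j-s_j\le2L|\Delta_j|$. In the same way, $\gamma_j-s_j\ge-2L|\Delta_j|$ whenever $\Delta_j<-5g_+h$.

Now take $j$ with $\Delta_j>5g_+h$, and let $i<j$ be the last index with $\Delta_i\le5g_+h$. Then $\Delta_{i+1}\le7g_+h$. Summing the recursion from $i+1$ to $j-1$ gives

$$|\Delta_j|\le Ch+2H+2Lh\sum_{l<j}|\Delta_l| .$$

The same inequality holds by symmetry when $\Delta_j<-5g_+h$, and trivially when $|\Delta_j|\le5g_+h$. The discrete Gronwall inequality yields

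$$\max_j|\Delta_j|\le e^{2Ld}(Ch+2H).$$

Both $S$ and $\widehat S_y$ are $2g_+$-Lipschitz in price. The result follows from (A.7) and (A.8). □

### A.3 Proof of the upper bound in Theorem 4.2

Since $\Phi$ is continuous and nondecreasing, formula (3.3) with $\Phi$ in place of $\widehat\Phi$ gives $V(z)$. If exactly one of $\widehat\Phi(y)$ and $\Phi(y)$ is at most $z$, then $|\widehat\Phi(y)-\Phi(y)|\ge|\Phi(y)-z|$. Fubini's theorem, Chebyshev's inequality and Theorem 4.1 give (4.1).

Integrating (4.1) over $z$ gives $E\int_{\mathcal Z}|\widehat V-V|\le Cr_n$. Since $|\widehat V-V|\le1$, Jensen's inequality gives the $L_q$ bound.

If $g$ is $\Lambda$-Lipschitz in income, Gronwall's inequality gives

$$|\Phi(y)-z|\ge e^{-\Lambda d}\,|y-z-V(z)| .$$

Inserting this in (4.1) proves the last claim. □

### A.4 Proof of the lower bounds in Theorems 4.1 and 4.2

**Two tools.** Given $g$, generate

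$$Q=E(g(P,Y)\mid W,Y)+\sigma\epsilon,$$

with $\epsilon$ standard normal and independent of $(P,Y,W)$. This law satisfies [A1]. The Kullback–Leibler divergence between the samples generated by $g_0$ and $g_1$ is

$$\mathrm{KL}=\frac n{2\sigma^2}\,E\big[\{E((g_1-g_0)(P,Y)\mid W,Y)\}^2\big]. \tag{A.9}$$

If $\mathrm{KL}\le1/2$, Pinsker's inequality bounds the total variation distance by $1/2$. By the triangle inequality, every estimator then has risk at least a quarter of the distance between the two targets, under $g_0$ or under $g_1$.

Second, we build demands from expenditure functions. Let $e(p,u)$ be smooth, with $e_u>0$ and $e(p,\cdot)$ onto $\mathbb R$. Define $g$ by $g(p,e(p,u))=e_p(p,u)$. The compensated income paths are then the curves $e(\cdot,u)$, and

$$\partial_yg=e_{pu}/e_u,\qquad \partial_pg+g\,\partial_yg=e_{pp}. \tag{A.10}$$

**Notation.** Put $\bar g=(g_-+g_+)/2$ and $\bar p=(p^0+p^1)/2$. For a small fixed $\lambda>0$, put $G(p)=\bar gp-\lambda p^2/2$.

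Let $\alpha$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $\tau$ be smooth and nondecreasing, zero on $(-\infty,0]$ and positive on $(0,\infty)$, with $\tau,\tau',|\tau''|\le1$ on $[-1,1]$. Put $t_0=\lambda\tau(d/2)>0$. In this subsection $h=r_n$.

**The two demands.** For $\omega\in\{0,1\}$ and $\eta>0$, let $g_0$ be generated by

$$e(p,u)=G(p)+(1+\lambda p)u+\omega\lambda\,\tau(p-\bar p)\,\alpha\big((u-u_0)/\eta\big).$$

Here $e_{pu}>0$ and $e_{pp}\le0$. Also $e_p=\bar g+O(\lambda)$ on the relevant domain, uniformly in $\eta$. So $g_0\in\mathcal R\cap\mathcal G_0$ for small $\lambda$, with values in a compact subinterval of $(g_-,g_+)$.

On $\{p\le\bar p\}$, the demand $g_0$ does not depend on $\eta$. There its income effect is at least $\lambda/2$ and its Slutsky term equals $-\lambda$.

Let $y_0(p)=G(p)+(1+\lambda p)u_0$, and let $\pi$ be the inverse function of $y_0$. Fix a smooth $\chi\ge0$, not identically zero, with compact support in $(y_0(p^0),y_0(\bar p))$. With $\varphi$ from [A5], set

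$$g_1(p,y)=g_0(p,y)+\varepsilon h\,\chi(y)\,\varphi\big((p-\pi(y))/h\big).$$

For small $h$, the perturbation is supported in $\{p^0<p<\bar p\}$. Its $C^1$ norm is at most $C\varepsilon$. By [A5] and (A.9),

$$\mathrm{KL}\le Cn\varepsilon^2h^{3+2a}=C\varepsilon^2 .$$

We can therefore fix $\varepsilon>0$, independently of $n$ and $\eta$, so that $g_1\in\mathcal R\cap\mathcal G_0$ and $\mathrm{KL}\le1/2$.

**The perturbation moves nearby paths.** Let $y(\cdot)$ solve $y'=g_1(p,y)$ on $[p^0,\bar p]$. Its label under $g_0$ is $U(p)=(y(p)-G(p))/(1+\lambda p)$, and

$$U'(p)=\frac{(g_1-g_0)(p,y(p))}{1+\lambda p}.$$

Suppose $|U-u_0|\le\varepsilon h$ at one end of $[p^0,\bar p]$. Then $|y(p)-y_0(p)|\le C\varepsilon h$ throughout. After reducing $\varepsilon$ if necessary, $|p-\pi(y(p))|\le h$ whenever $\chi(y(p))\ne0$, so $\varphi$ equals one there. Hence, for small $h$ and a fixed $c_0\in(0,1]$,

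$$U(\bar p)-U(p^0)=\varepsilon h\int_{p^0}^{\bar p}\frac{\chi(y(p))}{1+\lambda p}\,dp\ \ge\ 2c_0\varepsilon h. \tag{A.11}$$

**Willingness to pay.** Take $\omega=0$, and choose $u_0$ so that $y_0(p^1)=y$. For small $\lambda$ and $\varepsilon$, both demands satisfy $|\nabla g|\le\Lambda$.

The two paths through $(p^1,y)$ agree on $[\bar p,p^1]$. By (A.11), their values at $p^0$ differ by at least $2c_0\varepsilon h$. This proves the lower bound in Theorem 4.1.

**Willingness to accept.** Take $\omega=1$ and $\eta=c_0\varepsilon h$, and choose $u_0$ so that $y_0(p^0)=z$. Consider a consumer whose label at $p^0$ is $u\in[u_0-\eta,u_0]$.

Under $g_0$ she keeps this label. She reaches $p^1$ with compensated income $G(p^1)+(1+\lambda p^1)u$.

Under $g_1$, (A.11) shows that her label at $\bar p$ is at least $u_0+\eta$, and it is constant afterwards. The factor $\alpha$ then equals one, so her compensated income at $p^1$ is larger by at least $t_0$.

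The two functions $V$ thus differ by at least $t_0$ on $[z-\eta,z]$. Their distance is at least $t_0$ at the point $z$, and at least $t_0\eta^{1/q}$ in $L_q(\mathcal Z)$. This proves both lower bounds in Theorem 4.2. □

### A.5 Proof of Theorem 4.3

We keep the notation of Section A.4. By Jensen's inequality and the bound on the density of $(P,Y)$, (A.9) gives

$$\mathrm{KL}\le Cn\iint|g_1-g_0| .$$

**Part 1.** Fix $z_0$ interior to $\mathcal Z$. For $i=0,1$, let $g_i$ be generated by

$$e_i(p,u)=z_0+G(p)-G(p^0)+\eta u+\lambda\tau(\bar p-p)\,\alpha(u)+\lambda\tau(p-\bar p)\,\alpha(u-i).$$

The paths with labels near $[0,1]$ pass through a neck of width of order $\eta$ at $\bar p$. At each price at most one of the last two terms is nonzero, so $\partial_p^2e_i\le0$. Hence $g_i\in\mathcal R$ for small $\lambda$, whatever the value of $\eta>0$.

The two demands agree for $p\le\bar p$. For $p>\bar p$ we have $e_1(p,u)=e_0(p,u-1)+\eta$, so $g_1(p,y)=g_0(p,y-\eta)$. For these prices $g_0(p,\cdot)$ is nondecreasing and bounded. Therefore $\iint|g_1-g_0|\le C\eta$, and $\mathrm{KL}\le1/2$ once $\eta$ is small enough.

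The surplus along the path with label $u$ is

$$e_i(p^1,u)-e_i(p^0,u)=G(p^1)-G(p^0)-t_0\{\alpha(u)-\alpha(u-i)\}.$$

Under $g_0$, both surplus measures therefore equal $G(p^1)-G(p^0)$ at every income.

Choose $u_*\in(0,1)$ with $\alpha(u_*)=1/2$. Under $g_1$, the surplus is smaller by at least $t_0/2$ for all $u\in[u_*,1+u_*]$. As $u$ runs over this interval, each of $e_1(p^0,u)$ and $e_1(p^1,u)$ covers an interval of length at least $t_0/2$. For small $\lambda$ and $\eta$, these intervals lie in $\mathcal Z$ and $\mathcal Y$ respectively. Both $L_1$ distances are thus at least $t_0^2/4$.

**Part 2.** Let $c_2=(g_+-g_-)/2$, and for $i=0,1$ put

$$g_i(p,y')=\bar g+c_2\,\alpha\big(i+(y'-y)/\eta\big).$$

These demands are normal, and they differ only where $|y'-y|<\eta$. So $\mathrm{KL}\le Cn\eta$, which is at most $1/2$ for small $\eta$. Their Marshallian surpluses at $y$ differ by $c_2d$.

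**Part 3.** Take $g_0=\bar g$ and $g_1=\bar g+c_2\sin(2\pi\ell p)$, with $\ell$ a positive integer. Both belong to $\mathcal G_0$, and their $L_1$ distance is $2c_2/\pi$.

Under [A2], $P$ has a density given $(W,Y)$. By the Riemann–Lebesgue lemma and dominated convergence, (A.9) tends to zero as $\ell\to\infty$ with $n$ fixed. □
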